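# Sharp Conditions and Explicit Bounds for Mutual Information in Continuous Dropout Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous dropout turns a hidden layer of a neural network into a noisy channel. Adilova, Petzka, Fischer and Geiger proved that the mutual information (MI) across this channel is finite if the activations are analytic and the input has a bounded density with compact support. We determine how far these assumptions on the input can be relaxed, and we bound the MI. The network may be piecewise analytic, and the density need only lie in $L\log\log L$, which is optimal. Compact support is necessary if all analytic activations are allowed. For the architectures in common use, including transformers, the exact condition for bounded densities is $\mathbb E\log(1+\|X\|)<\infty$. For these architectures we prove a bound that is polynomial in the network size and logarithmic in the weights. Finally, we show that as the dropout noise vanishes, the MI grows at a rate equal to the expected Jacobian rank.

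## 1 Introduction

Information-theoretic accounts of deep learning describe a representation $Z$ by the mutual information $I(X;Z)$ that it shares with the input $X$. For a deterministic network with continuous input this quantity is typically infinite [3]. Continuous dropout offers a remedy. Here $Z=f(X)\circ D$ is the coordinatewise product of a network output and a continuous noise vector.

Adilova, Geiger and Fischer [1] showed that $I(X;Z)$ is then finite for ReLU networks. Adilova, Petzka, Fischer and Geiger [2, Theorem 1] showed the same for real analytic activations. Both results assume a bounded input density with compact support. Neither covers a Gaussian input, or a network that combines ReLU with attention. The analytic result also gives no estimate of the MI, because its Łojasiewicz constants depend on the weights in an unknown way.

A single neuron illustrates why the support matters. Since $\log|Z|=\log|f(X)|+\log|D|$, dropout reveals the order of magnitude of $f(X)$, however small it is. As $x\to-\infty$, the logarithm of the sigmoid behaves like $x$, and that of $|\mathrm{GELU}|$ like $-x^2/2$. A saturated sigmoid neuron therefore reports its input to constant precision, and a GELU neuron reports it more precisely the further out it lies. Bounded outputs do not imply finite MI, and different activations need different tail conditions.

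Our contributions are:

1. We prove finiteness for all piecewise analytic networks with bounded inputs, under weaker assumptions on the density and the noise than in [1,2] (Theorem 1(a)).
2. For the usual architectures we remove compact support and give an explicit bound valid for all weights (Theorem 1(b)).
3. We show that our tail conditions are necessary and sufficient for bounded densities, and that the density condition is optimal. For networks built from ReLU, sigmoid and similar units, we find the exact worst-case growth in the weights (Theorem 2).
4. We identify the growth rate of the MI under vanishing Gaussian dropout (Theorem 3).

## 2 Related Work

**Mutual Information in Noisy Networks.** The closest results are those of [1,2]. Both verify that $\log|f_i(X)|$ is integrable where $f_i(X)\neq0$, which is sufficient by [1, Theorem 3.3]. We use instead a criterion that is also necessary (Proposition 1). It is the multiplicative counterpart of the fact that an additive Gaussian channel has finite MI exactly when the integer part of its input has finite entropy [15]. For additive noise, the small-noise growth rate is Rényi's information dimension [14,8]. Theorem 3 adapts this to dropout. The quantity that appears there is the local rank of Patel and Shwartz-Ziv [13].

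**Small Values of Network Functions.** Khovanskii's bound for Pfaffian systems [10] has been used to control the VC dimension of networks [9] and the volume of tubes around their decision boundaries [12]. Such results do not control the size of $\log|f|$. For example, $1/(1+e^{Bx})$ has no real zeros and fixed Pfaffian complexity, yet its MI is unbounded in $B$.

We therefore apply Khovanskii's bound to the complexified network. Treating real and imaginary parts of holomorphic functions as Pfaffian is a known device [10,4]. The link between variation of the argument and growth is due to Khovanskii and Yakovenko [11], and Remez inequalities for analytic functions are developed in [5]. The reduction from cubes to segments goes back to Brudnyi and Ganzburg [6]. We prove the versions we need.

## 3 Methodology

Throughout, $X\in\mathbb R^n$ has density $p$, the map $f:\mathbb R^n\to\mathbb R^d$ is deterministic, and $Z=f(X)\circ D$. Logarithms are natural unless marked, $\|\cdot\|$ is the maximum norm, and $C$ denotes absolute constants.

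### 3.1 Describing Noise, Inputs and Networks

**Noise.** Let $\kappa$ be the law of $d$ independent standard Cauchy variables. Our only assumption on the noise is
$$\Gamma:=\mathbb E\,\mathrm{KL}(P_{D|X}\,\|\,\kappa)<\infty .$$
The components of $D$ may depend on $X$ and on each other. In [2] they are conditionally independent, with differential entropies at least some $-h_0$ and second moments at most $M$. Jensen's inequality then gives $\Gamma\le d\,(h_0+\log(\pi(1+M)))$.

**Inputs.** We measure the spread of $X$ and the peaks of its density by
$$H_X=H(\lfloor X\rfloor),\qquad J_X=\mathbb E\log\bigl(1+\log^+p(X)\bigr),$$
where the integer part is taken coordinatewise. The condition $J_X<\infty$ says that $p\in L\log\log L$. It holds if $p\in L^q$ for some $q>1$.

**Piecewise analytic networks.** We call $f$ *piecewise analytic* if $\mathbb R^n$ has a finite Borel partition $\{A_b\}$ such that $f=g_b$ on $A_b$, with $g_b$ real analytic on an open set $U_b\supseteq\overline{A_b}$. This class is closed under composition and concatenation. It contains every finite network built from analytic activations, ReLU, max-pooling and thresholds, in any combination.

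**Standard networks.** A *standard network* is a sequence of $N\ge1$ units. Each unit has one or two *arguments*, which are affine functions of the input and of earlier units. The coordinates of $f$ are affine functions of the input and the units. There are four kinds of unit:

1. a *switch*, which returns one of its two arguments according to an arbitrary Borel function of $x$;
2. one of the activations $\operatorname{sig}(t)=1/(1+e^{-t})$, $\operatorname{softplus}(t)=\log(1+e^t)$, $\operatorname{SiLU}(t)=t\operatorname{sig}(t)$, $\sin t$, $\arctan t$;
3. the product of two arguments, or the Gaussian distribution function $\Phi(t)$;
4. $e^t$ with an argument that is $\le0$ for every input, or $(1+t)^{-1/2}$ with an argument that is $\ge0$ for every input.

A network is *plain* if it uses only kinds 1 and 2. Plain networks cover ReLU, leaky ReLU, tanh, pooling, convolutions and skip connections.

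Standard networks also cover $\mathrm{GELU}(t)=t\Phi(t)$, ELU, layer normalization with the usual constant $\varepsilon>0$, and softmax attention. For softmax, iterate $\log(e^a+e^b)=a+\operatorname{softplus}(b-a)$, and exponentiate $a_i-\log\sum_je^{a_j}\le0$.

Every standard network is piecewise analytic, with one piece for each position of the switches. The only activation with a real singularity is $(1+t)^{-1/2}$, and its argument stays nonnegative on the closure of each piece.

Let $L$ be the largest number of units on a directed path. Let $B\ge1$ bound the $\ell_1$-norm of the weights in each argument. Biases and output weights are unrestricted. Let $R(x)$ be the largest modulus, at input $x$, of an argument of a unit of kind 3, with $R=0$ if there is none. Put
$$\lambda(x)=2B(1+R(x)),\qquad \Lambda=L\,\mathbb E\log\lambda(X).$$
For plain networks, $\Lambda=L\log(2B)$.

### 3.2 Bounding MI for Continuous Dropout Models

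**Theorem 1 (Finiteness and Size of the Mutual Information).** *Suppose that $\Gamma<\infty$ and $J_X<\infty$.*

*(a) If $f$ is piecewise analytic and $X$ is bounded, then $I(X;Z)<\infty$.*

*(b) If $f$ is a standard network, then*
$$I(X;Z)\le \Gamma+H_X+2dJ_X+n_*(\Lambda+3)+Cd\bigl(N^2+\log(n+H_X+\Lambda)\bigr),\tag{1}$$
*where $n_*=n$ in general and $n_*=\min(n,d)$ for plain networks. In particular, $I(X;Z)$ is finite for every standard network if $\mathbb E\log(1+\|X\|)<\infty$, and for every plain network if $H_X<\infty$.*

Part (a) contains [2, Theorem 1] and the ReLU result of [1].

*Proof sketch.* Up to a constant depending on $d$ and $\Gamma$, the MI equals the entropy of $(\lfloor\log|f_i(X)|\rfloor)_i$. To encode this vector, we first name the positions of the switches and a cube of side about $\lambda(X)^{-L}$ containing $X$. With its switches frozen, the network extends holomorphically around this cube.

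On each complex line, its real and imaginary parts are Pfaffian with a chain of length $O(N)$. Khovanskii's theorem bounds the variation of its argument on a circle by $2^{O(N^2)}$, whatever the weights. It follows that on the cube, $\log|f_i|$ has exponential tails at scale $2^{O(N^2)}\log(2n)$. Encoding it costs only the logarithm of that scale, and passing from Lebesgue measure to $p$ costs a double logarithm of $p$. Appendix A gives the full proof.

*Remark.* The theorem also applies to data without a density, such as $X=G(U)$ for a generator network $G$ and a low-dimensional latent variable $U$. Apply it to the composed network with input $U$, and use $I(X;Z)\le I(U;Z)$.

## 4 Optimality and Geometric Interpretation

In this section $D\sim\mathcal N(\mathbf 1,\sigma^2I)$ is independent of $X$.

### 4.1 Showing That the Conditions Are Sharp

**Theorem 2 (Optimality).** *Fix $\sigma>0$.*

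*(a) Let $p$ be bounded. In each row of Table 1, $I(X;Z)$ is finite for every network of the class, of every output dimension, if and only if $X$ satisfies the stated condition.*

*(b) Let $X\in[0,1]^n$ and $J_X=\infty$. There is a volume-preserving bijection $\tau$ of the cube, up to null sets, such that the neuron $f(x)=\max(x_1,0)$ has infinite MI on the input $\tau(X)$.*

*(c) Let $X$ be uniform on $[0,1]^n$, and fix $d$, $L$ and $N\ge\min(n,d)L$. The supremum of $I(X;Z)$ over plain networks with at most $N$ units, depth at most $L$ and weight bound $B$ is $(1+o(1))\min(n,d)\,L\log B$ as $B\to\infty$.*

| Class of networks | Exact condition on $X$ | Network that fails otherwise |
|---|---|---|
| Analytic, or piecewise analytic | $X$ is bounded | One neuron with an entire activation |
| Standard | $\mathbb E\log(1+\Vert X\Vert)<\infty$ | One GELU layer |
| Plain | $H(\lfloor X\rfloor)<\infty$ | One sigmoid layer |

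*Table 1. Conditions for finite MI when the input density is bounded.*

The density of $\tau(X)$ is a rearrangement of $p$. Part (b) thus says that $J_X<\infty$ is the weakest rearrangement-invariant condition on a density on the cube under which Theorem 1(a) holds. The proof is in Appendix B.

### 4.2 Relating MI to the Dimension of the Representation

For piecewise analytic $f$ and $x\in A_b$, let $\operatorname{rk}f(x)$ be the rank of the Jacobian of $g_b$ at $x$.

**Theorem 3 (MI Measures Rank at Small Noise).** *Let $f$ be piecewise analytic, and suppose that $I(X;Z)$ is finite for some $\sigma>0$, for instance by Theorem 1. Then*
$$\lim_{\sigma\to0}\frac{I(X;Z)}{\log(1/\sigma)}=\mathbb E\operatorname{rk}f(X).$$

The proof is in Appendix C.

## 5 Discussion and Conclusion

The MI of a continuous dropout network is finite well beyond the setting of [1,2], for example for transformers with Gaussian or Cauchy inputs. The compact support assumed in [2] is exactly what arbitrary analytic activations require, while the activations used in practice need at most a logarithmic moment.

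Theorem 3 bears on the observation in [2] that low MI and tight clustering need not go together. Shrinking a cluster by a fixed factor leaves its dimension unchanged, so it does not affect the leading term of the MI at small noise.

Two questions remain. The term $dN^2$ in (1) comes from Khovanskii's bound and is too large for numerical use, and we do not know the optimal dependence on $N$. Also, we have determined the optimal coefficient of $\log B$ only for plain networks.

## A Proof of Theorem 1

Since $\sum_{v\in\mathbb Z}(1+|v|)^{-2}<e$, Gibbs' inequality gives, for every integer-valued random variable $V$,
$$H(V)\le1+2\,\mathbb E\log(1+|V|).\tag{2}$$

### A.1 Reducing MI to an Entropy

Let $K=(K_1,\dots,K_d)$, where $K_i=\lfloor\log|f_i(X)|\rfloor$, and $K_i=-\infty$ if $f_i(X)=0$.

**Proposition 1.** *If $\Gamma<\infty$, then for every Borel map $f$,*
$$H(K)-d-2d\log(4+2\Gamma/d)\le I(X;Z)\le H(K)+\Gamma+d.$$

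*Proof.* Put $a_i=e^{-K_i}f_i(X)$, and $a_i=1$ if $f_i(X)=0$, so that $1\le|a_i|<e$. Since $Z$ is a function of $(K,a\circ D)$,
$$I(X;Z)\le H(K)+I(X;a\circ D)\le H(K)+\mathbb E\,\mathrm{KL}(P_{a\circ D|X}\,\|\,\kappa).$$
Dividing the $i$-th coordinate by $a_i$ in both measures leaves the divergence unchanged. It turns the Cauchy density into
$$\frac{|a_i|}{\pi(1+a_i^2t^2)}\ge\frac1e\cdot\frac1{\pi(1+t^2)}.$$
The expected divergence is therefore at most $\Gamma+d$.

For the lower bound, $\Gamma<\infty$ implies $D_i\neq0$ almost surely. Put $V_i=\lfloor\log|Z_i|\rfloor-K_i$, and $V_i=0$ if $f_i(X)=0$. Then $K$ is a function of $(Z,V)$, so
$$H(K)=I(X;K)\le I(X;Z)+H(V).$$
A standard Cauchy variable $\xi$ satisfies $\mathbb E\exp(\frac12|\log|\xi||)\le8/\pi<e$. The Donsker–Varadhan inequality gives $\sum_i\mathbb E|\log|D_i||\le2(\Gamma+d)$. Since $|V_i|\le1+|\log|D_i||$, inequality (2) and concavity yield $H(V)\le d+2d\log(4+2\Gamma/d)$. ∎

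### A.2 Bounding the Entropy

Let $Q$ be a cube, $g$ a continuous function on $\overline Q$, and $\|g\|_Q=\max_{\overline Q}|g|$. For $\nu\ge1$, call $g$ *$\nu$-regular on $Q$* if $g\equiv0$ on $Q$ or
$$\frac1{|Q|}\int_Q\left(\frac{\|g\|_Q}{|g(x)|}\right)^{1/\nu}dx\le2.$$

**Proposition 2.** *Let $X$ take values in a Borel set $\mathcal X$. Let $k:\mathcal X\to\mathbb N_0$ and $\beta:\mathcal X\to\mathcal B$ be Borel maps, with $\mathcal B$ finite. Let $Q(x)$ be the half-open dyadic cube of side $2^{-k(x)}$ containing $x$. Suppose that on each nonempty set $\{x\in\mathcal X:Q(x)=Q,\ \beta(x)=b\}$, each $f_i$ agrees with a function that is $\nu$-regular on $Q$. With $W=(\lfloor X\rfloor,k(X),\beta(X))$,*
$$H(K)\le H(W)+n\log2\cdot\mathbb Ek(X)+d\bigl(\log\nu+2J_X+2\log(3+H(W))+3\bigr).$$

*Proof.* Let $S=(Q(X),\beta(X))$. Given $W$, it takes at most $2^{nk(X)}$ values, so $H(S)\le H(W)+n\log2\cdot\mathbb Ek(X)$. It remains to bound $H(K_i\mid S)$ for each $i$.

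Let $g$ be the regular function attached to $i$ and to $(Q,b)=(Q(x),\beta(x))$. Define
$$T(x)=\frac1\nu\log\frac{\|g\|_Q}{|g(x)|}\ge0,$$
with $T(x)=0$ if $g\equiv0$. This is finite almost everywhere. Given $S$ and $\lfloor T(X)\rfloor$, the variable $K_i$ takes at most $\nu+2\le3\nu$ values. By (2),
$$H(K_i\mid S)\le\log(3\nu)+1+2\,\mathbb E\log(1+T(X)).\tag{3}$$

Each set $\{W=w\}$ lies in a unit cube, and $k$ and $\beta$ are constant on it. Summing the regularity inequality over dyadic subcubes gives $\int_{\{W=w\}}e^T\,dx\le2$. Hence $Y=e^{T(X)}P_W(W)/p(X)$ satisfies $\mathbb EY\le2$, where $P_W$ is the mass function of $W$. Moreover,
$$T(X)\le\log^+p(X)+\log(1+Y)+\log\frac1{P_W(W)}.$$
Subadditivity of $t\mapsto\log(1+t)$ and Jensen's inequality give
$$\mathbb E\log(1+T(X))\le J_X+\log\bigl(1+\log3+H(W)\bigr).$$
Insert this into (3) and sum over $i$. ∎

### A.3 Proof of Part (a)

We first show that a function $g$ analytic near a closed cube $\overline Q$ is $\nu$-regular for all large $\nu$. Suppose $g\not\equiv0$ on $Q$. By the identity theorem, its germ at every point of $\overline Q$ is nonzero.

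Near a zero, after a linear change of coordinates, Weierstrass preparation writes $g$ as a nonvanishing function times a monic polynomial in $x_1$ of some degree $q$. Fix the other coordinates and let $z_1,\dots,z_q\in\mathbb C$ be the roots. Hölder's inequality gives
$$\int_{-1}^1\prod_{j=1}^q|x_1-z_j|^{-1/(2q)}dx_1\le4.$$
By compactness, $|g|^{-\varepsilon}$ is integrable on $Q$ for some $\varepsilon>0$. By dominated convergence, the average in the definition of regularity tends to $1$ as $\nu\to\infty$.

Now let $\mathcal X$ be a compact set containing $X$ almost surely, and put $\beta=b$ on $A_b$. Each $\overline{A_b}\cap\mathcal X$ is a compact subset of $U_b$. For a large constant $k$, every closed dyadic cube of side $2^{-k}$ that meets it therefore lies in $U_b$. Only finitely many cubes and functions occur, so one $\nu$ serves for all of them, and $W$ takes finitely many values. Propositions 1 and 2 give $I(X;Z)<\infty$. ∎

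### A.4 Regularity of Standard Networks

A *Pfaffian chain* of length $r$ and degree $\alpha$ on $\mathbb R^2$ is a sequence of real analytic functions $y_1,\dots,y_r$ such that each partial derivative of $y_j$ is a polynomial of degree at most $\alpha$ in $y_1,\dots,y_j$. We use the following case of Khovanskii's theorem ([10, §3.12], [7, Theorem 3.1]):

> Two real polynomials of degree at most $\alpha$ in such a chain have at most $2^{r(r-1)/2}\alpha^2(4\alpha)^r$ nondegenerate common zeros in $\mathbb R^2$.

**Proposition 3.** *Let $f$ be a standard network and $x_0\in\mathbb R^n$. Put $m=2^{114N^2}$ and $\delta=\lambda(x_0)^{-L}/8$. Freeze the switches in their positions at $x_0$, and let $g$ be an output coordinate of the frozen network. Then $g$ is holomorphic on $\{x\in\mathbb C^n:\|x-x_0\|<8\delta\}$. For real $x,y$ with $\|x-x_0\|\le\delta$, $\|y-x\|\le\delta$ and $g(x)\ne0$,*
$$\int_0^1\left|\frac{g(x)}{g(x+t(y-x))}\right|^{1/m}dt\le20.\tag{4}$$

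*Proof.* Write $R=R(x_0)$ and $\lambda=\lambda(x_0)$.

*Step 1: holomorphic extension.* Each activation $\phi$ is holomorphic with $|\phi'|\le2$ within distance $1/2$ of any admissible real argument. Indeed, $|\operatorname{Im}t|\le1/2$ implies $\operatorname{Re}e^{\pm t}>0$. Thus $|\operatorname{sig}(t)|\le1$ and $|\operatorname{sig}'(t)|\le e^{-|\operatorname{Re}t|}$, which settles sigmoid, softplus and SiLU. For $\sin$, $\arctan$, $\Phi$, $e^t$ and $(1+t)^{-1/2}$, the derivative is bounded by $\cosh\frac12$, $\frac43$, $1$, $\sqrt e$ and $\sqrt2$, respectively.

Give the inputs depth $0$, and give each unit depth one more than the largest depth of the variables it uses. We claim that on the polydisc $\|x-x_0\|<\lambda^{-L}$, a unit of depth $\ell$ is holomorphic and within $\lambda^{\ell-L}$ of its value at $x_0$. By induction, each of its arguments $a$ satisfies
$$|a(x)-a(x_0)|\le B\lambda^{\ell-1-L}\le\frac1{2(1+R)}.\tag{5}$$
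The first bound in (5) is multiplied by at most $1$ in a switch, $2$ in an activation, and $2R+\frac12$ in a product. Each factor is at most $\lambda/B$, which proves the claim.

*Step 2: a Pfaffian chain.* Restrict all units to the points $x+z(y-x)$ with $|\operatorname{Re}z|,|\operatorname{Im}z|<3$. These lie in the polydisc because $1+3\sqrt2<8$. Let $G(z)=g(x+z(y-x))$. Identify the square with $\mathbb R^2$ through the diffeomorphism $z=3(\tanh\xi_1+i\tanh\xi_2)$.

Say that a family of complex-valued functions has *format* $(r,\alpha)$ if its members are polynomials of degree at most $\alpha$, with complex coefficients, in one chain of length at most $r$ and degree $\alpha$. The function $z$ has format $(2,2)$. Affine combinations, conjugates, and real and imaginary parts preserve the format. Partial derivatives have degree at most $2\alpha-1$.

If $u,v$ belong to the family and $\alpha\ge2$, each of the following operations gives a larger family of format $(r+2,4\alpha)$.

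- *Product $uv$.* The chain is unchanged.
- *Reciprocal $1/u$, where $u$ has no zeros.* Append $\omega=|u|^{-2}$. Then $d\omega=-2\omega^2\operatorname{Re}(\bar u\,du)$ and $1/u=\bar u\omega$.
- *Primitive, that is, a given function $w$ with $dw=v\,du$.* Append $\operatorname{Re}w$ and $\operatorname{Im}w$.
- *Exponential $e^u$, where $|\operatorname{Im}u-\theta|<\pi/2$ for a constant $\theta$.* Append $\eta=\tan(\operatorname{Im}u-\theta)$ and then $\zeta=e^{\operatorname{Re}u}\cos(\operatorname{Im}u-\theta)$. They satisfy
$$d\eta=(1+\eta^2)\,d\operatorname{Im}u,\qquad d\zeta=\zeta\,(d\operatorname{Re}u-\eta\,d\operatorname{Im}u),\qquad e^u=e^{i\theta}\zeta(1+i\eta).$$

A frozen switch needs no operation, and a product unit needs one. An activation with argument $a$ needs at most three:

| Unit | Functions formed in turn |
|---|---|
| $e^a$ | $e^a$ |
| $\sin a$ | $e^{ia}$, $e^{-ia}$ |
| sigmoid, softplus, SiLU | $e^{-a}$, $\operatorname{sig}(a)$, then $\int\operatorname{sig}(a)\,da$ or $a\operatorname{sig}(a)$ |
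| $\arctan a$ | $a^2$, $1/(1+a^2)$, $\int da/(1+a^2)$ |
| $(1+a)^{-1/2}$ | $1/(1+a)$, $\log(1+a)$, $e^{-\frac12\log(1+a)}$ |
| $\Phi(a)$ | $a^2$, $e^{-a^2/2}$, $\int e^{-a^2/2}da$ |

The side conditions follow from (5). In the last row, $|\operatorname{Im}(a^2/2)|=|\operatorname{Re}a|\,|\operatorname{Im}a|\le(R+\frac12)/(2+2R)<\frac12$.

Thus $z$ and $G$ have a common format $(6N+2,\,2^{6N+1})$. For this format, Khovanskii's bound equals $2^{54N^2+51N+9}\le m$.

*Step 3: variation of the argument.* Since $G(0)\ne0$, there is $\rho\in(2,3)$ such that $G$ has no zeros on $|z|=\rho$. Consider $\arg G$ as a smooth map from this circle to $\mathbb R/\pi\mathbb Z$. Every preimage of a regular value $\theta$ is a nondegenerate solution of
$$|z|^2=\rho^2,\qquad \operatorname{Im}\bigl(e^{-i\theta}G(z)\bigr)=0,$$
so there are at most $m$ preimages. By Sard's theorem and the area formula, the total variation of $\arg G$ on the circle is at most $\pi m$.

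*Step 4: factorization.* By the argument principle, $G$ has $q\le m/2$ zeros $z_1,\dots,z_q$ in the disc, counted with multiplicity. Write $G=e^h\prod_j(z-z_j)$, with $h=\sum_lc_lz^l$ holomorphic near the closed disc.

Each $\arg(z-z_j)$ is monotone on the circle, with variation $2\pi$. Hence $\operatorname{Im}h$ has variation at most $2\pi m$. The derivative of $s\mapsto\operatorname{Im}h(\rho e^{is})$ is $\operatorname{Re}\sum_l lc_l\rho^le^{ils}$. Taking Fourier coefficients gives $l|c_l|\rho^l\le2m$ for $l\ge1$. For $t\in[0,1]$ we obtain $|h(t)-h(0)|\le2m\log2$, and so
$$\left|\frac{G(0)}{G(t)}\right|^{1/m}\le4\prod_{j=1}^q\left(\frac3{|t-z_j|}\right)^{1/m}.$$
Finally, $\int_0^1(3/|t-z_j|)^{1/2}dt\le\sqrt{24}<5$. Since $q\le m/2$, Hölder's inequality with exponent $m/2$ for each factor gives (4). ∎

**Lemma 1.** *Let $g$ be continuous on a closed cube $\overline Q$. Suppose that the integral in (4) is at most $A\ge2$ for all $x,y\in\overline Q$ with $g(x)\ne0$. Then $g$ is $m\log_2(nA)$-regular on $Q$.*

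*Proof.* Assume $g\not\equiv0$, and let $x$ maximize $|g|$ on $\overline Q$. Let $\ell(\omega)$ be the length of the part of the ray from $x$ in direction $\omega$ that lies in $\overline Q$. For $F=(\|g\|_Q/|g|)^{1/m}$, polar coordinates give
$$\int_QF=\int_{S^{n-1}}\ell(\omega)^n\int_0^1F(x+t\ell(\omega)\omega)\,t^{n-1}dt\,d\omega\le A\int_{S^{n-1}}\ell(\omega)^nd\omega=nA|Q|.$$
Apply Jensen's inequality to the power $1/\log_2(nA)$. ∎

### A.5 Proof of Part (b)

We may assume that $H_X$ and $\Lambda$ are finite.

*The bound with $n_*=n$.* Let $\beta(x)$ record the positions of the switches, and put $k(x)=3+\lceil L\log_2\lambda(x)\rceil$. Choose a point $x_0$ in each nonempty set $\{Q(x)=Q,\ \beta(x)=b\}$. The side of $Q$ is at most $\lambda(x_0)^{-L}/8$, and on this set $f$ agrees with the network frozen at $x_0$.

By Proposition 3 and Lemma 1, Proposition 2 applies with $\nu=m\log_2(20n)$. Moreover $\log2\cdot\mathbb Ek(X)\le\Lambda+3$, and (2) gives
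$$H(W)\le H_X+N\log2+1+2\log(5+\Lambda/\log2).$$
Propositions 1 and 2 now give (1).

*The bound with $n_*=d$ for plain networks.* Each frozen network is again a plain network on all of $\mathbb R^n$. Hence (4) holds at every base point, with $\delta=e^{-\Lambda}/8$. Let $g$ be one of its coordinates, let $x,y$ lie in a closed unit cube with $g(x)\ne0$, and put $G(t)=g(x+t(y-x))$.

Start with $t_0=0$. Whenever $G(t_j)\ne0$, inequality (4) gives
$$\int_{t_j}^{t_j+\delta}|G(t_j)/G(t)|^{1/m}dt\le20\delta.$$
We can therefore choose $t_{j+1}\in[t_j+\delta/2,\,t_j+\delta]$ with $|G(t_j)/G(t_{j+1})|^{1/m}\le40$. The first $s=\lceil2/\delta\rceil$ intervals $[t_j,t_j+\delta]$ cover $[0,1]$, so
$$\int_0^1|G(0)/G(t)|^{1/m}dt\le20\delta\sum_{j<s}40^j\le40^s.$$
By Lemma 1, $g$ is $\nu$-regular on every unit cube, with $\log\nu\le\Lambda+C(N^2+\log n)$. Apply Propositions 1 and 2 with $k\equiv0$ and $H(W)\le H_X+N\log2$. This gives (1) with $n_*=d$.

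*Finiteness.* For plain networks, $\Lambda$ is always finite. In general, every activation grows at most linearly on its admissible arguments. Thus $R(x)\le c\,(1+\|x\|)^{2^L}$ for a constant $c$ depending on the network. If $\mathbb E\log(1+\|X\|)<\infty$, it follows that $\Lambda<\infty$, and $H_X<\infty$ by (2). ∎

## B Proof of Theorem 2

Theorem 1 gives sufficiency in (a) and the upper bound in (c). By Proposition 1, it remains to bound $H(K)=-\mathbb E\log P_K(K)$ from below.

**Part (a), analytic networks.** Let $X$ be unbounded. After permuting coordinates and changing a sign, $q_j=P(j\le X_1<j+1)$ is positive for infinitely many $j\ge3$. The distribution function of $X_1$ is uniformly continuous. For each such $j$ we can therefore choose $\delta_j>0$ so that every interval of length $\delta_j$ has probability at most $e^{-1/q_j}$.

Let $\psi$ be a real entire function with
$$\psi'(t)=1+\sum_{j\ge3:\,q_j>0}\Bigl(\frac t{j-2}\Bigr)^{2l_j},$$
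where the integers $l_j\ge j$ are so large that $\psi'\ge1/\delta_j$ on $[j-1,\infty)$. Take $f(x)=e^{\psi(x_1)}$.

Since $\psi'\ge1$, a level set of $\lfloor\psi\rfloor$ that meets $[j,j+1)$ is an interval inside $[j-1,\infty)$. Its length is thus at most $\delta_j$. Hence $H(K)\ge\sum_{j\ge3:\,q_j>0}q_j\cdot q_j^{-1}=\infty$.

**Part (a), standard networks.** Let $\gamma(t)=t\Phi(t)$ and $f(x)=(\gamma(x_i),\gamma(-x_i))_{i\le n}$. The inequality $t\Phi(-t)\le\Phi'(t)$ shows that $|\gamma|<1$ on the negative axis, and that
$$\frac d{dt}\log|\gamma(-t)|\le\frac1t-t\le-\frac t2\qquad(t\ge2).\tag{6}$$
Let $E$ be a level set of $t\mapsto(\lfloor\log|\gamma(t)|\rfloor,\lfloor\log|\gamma(-t)|\rfloor)$. Suppose it contains a point $t_0\ge4e$. Every $t\in E$ then has $|\gamma(t)|\ge t_0/(2e)\ge2$, and hence $t\ge t_0/(2e)$. By (6), $|E|\le4e/t_0$. The case $t_0\le-4e$ is symmetric, and otherwise $E\subseteq[-4e,4e]$.

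In all cases $|E|\le C/(1+|t|)$ for every $t\in E$. The level sets of $K$ are products of such sets, so
$$H(K)\ge\sum_{i=1}^n\mathbb E\log(1+|X_i|)-n\log C-\log\sup p.$$
This is infinite if $\mathbb E\log(1+\|X\|)=\infty$.

**Part (a), plain networks.** Take $f(x)=(\operatorname{sig}(x_i),\operatorname{sig}(-x_i))_{i\le n}$. Since $\log\operatorname{sig}(t)-\log\operatorname{sig}(-t)=t$, the vector $K$ determines each $\lfloor X_i\rfloor$ up to two possibilities. Hence $H(K)\ge H_X-n\log2$.

**Part (b).** For $j\ge1$, let $E_j=\{e^j\le p<e^{j+1}\}$ and $q_j=P(X\in E_j)$. The assumption $J_X=\infty$ gives $\sum_jq_j\log j=\infty$. Split $E_j$ into $j$ Borel sets $E_{j,1},\dots,E_{j,j}$ of equal probability.

The sets $M_l=\bigcup_{j\ge l}E_{j,l}$ are disjoint, and $|M_l|\le e^{-l}$ because $p\ge e^l$ on $M_l$. The slab $\{e^{-l}\le x_1<e^{1-l}\}$ of the cube has the larger volume $(e-1)e^{-l}$. Borel subsets of the cube of equal volume are isomorphic as measure spaces, up to null sets. Applying this to each $M_l$ and to the complement of their union gives a volume-preserving $\tau$ that sends every $M_l$ into the $l$-th slab.

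Given $X\in E_j$, the variable $K=\lfloor\log\tau(X)_1\rfloor$ is uniform on $j$ values. Thus $H(K)\ge\sum_jq_j\log j=\infty$.

**Part (c).** For $i\le\min(n,d)$, use $L-1$ ReLU units and one sigmoid to compute $f_i(x)=\operatorname{sig}(-B^Lx_i)$ on the cube. Set the other coordinates to zero. For $x_i\ge0$, the derivative of $\log f_i$ is at most $-B^L/2$. Each value of $K_i$ therefore has probability at most $2B^{-L}$. These $K_i$ are independent, so $H(K)\ge\min(n,d)(L\log B-\log2)$. ∎

## C Proof of Theorem 3

Proposition 1 gives $H(K)<\infty$. For $0<\sigma\le1$, put $K^\sigma_i=\lfloor\sigma^{-1}\log|f_i(X)|\rfloor$, again with value $-\infty$ at zeros.

**Comparing MI with $H(K^\sigma)$.** We follow the proof of Proposition 1. Put $a_i=|f_i(X)|e^{-\sigma K_i^\sigma}\in[1,e^\sigma)$, and $a_i=1$ at zeros. Then $Z$ is a function of $K^\sigma$, the signs of the nonzero $f_i(X)$, and $a\circ D$. Since
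$$\mathrm{KL}\bigl(\mathcal N(a_i,a_i^2\sigma^2)\,\|\,\mathcal N(1,\sigma^2)\bigr)=\frac{a_i^2-1}2-\log a_i+\frac{(a_i-1)^2}{2\sigma^2}\le C,$$
we get $I(X;Z)\le H(K^\sigma)+Cd$.

Conversely, when $f_i(X)\ne0$, the integer $K_i^\sigma$ differs from $\lfloor\sigma^{-1}\log|Z_i|\rfloor$ by at most $1+\sigma^{-1}|\log|D_i||$. We have $\mathbb E|\log|D_i||\le C\sigma$. Indeed, $|\log t|\le2|t-1|$ for $|t-1|\le\frac12$, and elsewhere the density of $D_i$ is at most $C\sigma(t-1)^{-2}$. By (2), each difference has entropy at most $C$. Altogether,
$$|I(X;Z)-H(K^\sigma)|\le Cd.\tag{7}$$

**Decomposing the input space.** On each connected component of $U_b$, every coordinate of $g_b$ and every minor of its Jacobian either vanishes identically or vanishes only on a relatively closed null set. Remove these null sets. On the rest of the component, let $F$ consist of the functions $\log|g_{b,i}|$ for the nonzero coordinates. Then $F$ has the same constant rank $r$ as $g_b$.

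By the constant rank theorem, $F$ is locally a projection onto $r$ coordinates, up to bi-Lipschitz changes of variables. Take countably many bounded charts of this kind. Intersect them with $A_b$ and with the sets $\{l\le p<l+1\}$, and make the resulting sets disjoint. This gives Borel sets $E_1,E_2,\dots$ with ranks $r_j$, whose probabilities $q_j>0$ sum to one.

On $E_j$, the variable $K^\sigma$ takes $O_j(\sigma^{-r_j})$ values, each with conditional probability $O_j(\sigma^{r_j})$. Therefore
$$H(K^\sigma\mid X\in E_j)=r_j\log(1/\sigma)+O_j(1).$$

**Passing to the limit.** Keep $E_1,\dots,E_s$, and let $E_*$ be the remainder, of probability $\varepsilon_s$. Conditioning on this finite partition changes $H(K^\sigma)$ by at most $\log(s+1)$. Given $K$, the vector $K^\sigma$ takes at most $(2+1/\sigma)^d$ values, so
$$0\le\varepsilon_sH(K^\sigma\mid X\in E_*)\le H(K)+\varepsilon_sd\log(2+1/\sigma).$$
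Every limit point of $H(K^\sigma)/\log(1/\sigma)$ as $\sigma\to0$ thus lies between $\sum_{j\le s}q_jr_j$ and $\sum_{j\le s}q_jr_j+\varepsilon_sd$. As $s$ increases, both bounds tend to $\mathbb E\operatorname{rk}f(X)$. Together with (7), this proves the theorem. ∎
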